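\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newtheorem{definition}{Definition}[section]

\newcommand{\s}{\mathcal{S}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\bbe}{\mathbb{E}}
\newcommand{\bbr}{\mathbb{R}}
\newcommand{\Gp}{\mathsf{G}^{+}}
\newcommand{\Gd}{\mathsf{G}^{-}}
\newcommand{\Stp}{\mathsf{S}^{+}}
\newcommand{\Std}{\mathsf{S}^{-}}

\title{\bf A short proof of equivalence and duality for distributionally
robust Markov Decision Processes}
\author{Claude}
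\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The aim of this note is to simplify the proof of a theorem of Li and Shapiro,
which gives conditions under which the game and static formulations of a
distributionally robust Markov Decision Process are equivalent and have no
duality gap. We obtain all its assertions, under the original hypotheses, by
checking the signs of the terms in one telescoping sum. No dynamic programming
theorem is used, and the dynamic equations of the game become a corollary. The
same sum shows that two of the three hypotheses are necessary if the conclusions
are to hold for every initial stage and distribution, and gives the exact form
of the remaining one.
\end{abstract}

\noindent{\bf Keywords:} Markov Decision Process, distributional robustness,
static formulation, strong duality, Bellman residual

\section{Introduction}

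We study robust versions of the Markov Decision Process (MDP)
\begin{equation}\label{mdp}
\min_{\pi\in\Pi}\ \bbe^{\pi}\Big[\sum_{t=1}^{T}c_t(s_t,a_t,s_{t+1})
+c_{T+1}(s_{T+1})\Big].
\end{equation}
The state spaces $\s_t$ and the action sets $\A_t(s)$, $s\in\s_t$, are finite
and nonempty, and the costs are real valued. We write $\Delta_t(s)$ for the set
of distributions on $\A_t(s)$. A policy $\pi\in\Pi$ of the controller specifies
some $\pi_t(s)\in\Delta_t(s)$ for every stage and state. The transition kernel
of stage $t$ is selected by an adversary, called nature, from a nonempty compact
ambiguity set $\PP_t$. In the \emph{game} formulation nature may select a
different element of $\PP_t$ at each state. In the \emph{static} formulation it
selects one element for the whole stage.

Dynamic equations for static formulations were first obtained for particular
classes of ambiguity sets: the $(\mathrm{s,a})$-rectangular \cite{Iy,NE},
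$\mathrm{s}$-rectangular \cite{LT,WKR} and $\mathrm{r}$-rectangular
\cite{Goh,GG} ones. Li and Shapiro \cite{LS} found a common explanation in the
finite horizon case. If nature's one-step problems have solutions that do not
depend on the state, then the two formulations are equivalent
\cite[Theorem 3.1]{LS}. If these solutions belong to saddle points, then strong
duality holds as well \cite[Theorem 3.3]{LS}. We treat these two statements
together as the main theorem of \cite{LS}, and restate them as
Theorem~\ref{main}. Neither convexity nor rectangularity is assumed.

The proof in \cite{LS} first solves the primal and dual games, which takes five
backward inductions (see Remark~\ref{compare}), and then transfers the solutions
to the static problems. Later proofs for discounted $\mathrm{s}$-rectangular
models also go through several auxiliary problems. Suilen and P\'erez
\cite[Lemma 8]{SP} identify in turn the game value of a fixed policy, the
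optimal game value, and the optimal value of the MDP with a worst-case kernel.
Grand-Cl\'ement \cite[Section 3.3.1]{GC} proves strong duality by repeated use
of a contraction lemma, and alternatively by Kakutani's theorem.

Our observation is that none of the auxiliary problems has to be solved. The
four optimal values are ordered in an obvious way. For each assertion it is
therefore enough to bound one game value from above and one static value from
below, and each bound follows from the sign of a one-step residual.

The tool that converts signs into bounds, identity \eqref{tele}, is classical.
It is the usual verification argument of stochastic control, and it underlies
potential-based reward shaping \cite{NHR,LSG} and the performance difference
lemma \cite{KL}. In robust MDPs, the work closest in spirit is that of Wang, Si,
Blanchet and Zhou \cite{WSBZ} and of Wang and Si \cite[Theorem 1]{WS}, where a
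solution of the Bellman equation of a rectangular model is identified with the
values for several policy classes at once. We claim no novelty for the tool. Our
contribution is to show that it alone yields the whole non-rectangular theorem,
together with converses.

The rest of the note proceeds as follows. Section~\ref{sec-model} contains the
definitions, and Section~\ref{sec-main} the theorem with its complete proof. The
later sections give consequences and are not used in that proof. In
Section~\ref{sec-rect} we recover the results on the game formulation and on
rectangular sets, and in Section~\ref{sec-nec} we discuss necessity of the
hypotheses.

Recall that $(x^*,y^*)$ is a saddle point of $\min_x\max_y f(x,y)$ if there is
a number $v$ with
\begin{equation}\label{saddle}
f(x^*,y)\le v\le f(x,y^*)\quad\text{for all }x,y.
\end{equation}
In that case $v$ equals both the min-max and the max-min value.

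\section{Distributionally robust MDP}\label{sec-model}

\subsection{Game and static formulations}

A policy $\gamma\in\Gamma$ of nature consists of maps $\gamma_t:\s_t\to\PP_t$.
At state $s_t$ the action $a_t$ is drawn from $\pi_t(s_t)$, and then $s_{t+1}$
is drawn from $P(\cdot|s_t,a_t)$ with $P=\gamma_t(s_t)$. The policies for which
every $\gamma_t$ is constant are called static. They form the subset
$\Gamma_0=\PP_1\times\cdots\times\PP_T$ of $\Gamma$.

A \emph{start} is a pair $(\tau,\nu)$, where $\tau\in\{1,\dots,T\}$ and $\nu$ is
the distribution of $s_\tau$. Problem \eqref{mdp} with a fixed initial state has
$\tau=1$ and a Dirac measure $\nu=\delta_{s_1}$. For a given start let
\[
J(\pi,\gamma):=\bbe^{\pi,\gamma}\Big[\sum_{t=\tau}^{T}c_t(s_t,a_t,s_{t+1})
+c_{T+1}(s_{T+1})\Big].
\]
The primal and dual values of the game and static formulations are
\begin{align*}
\Gp&:=\min_{\pi\in\Pi}\max_{\gamma\in\Gamma}J(\pi,\gamma),&
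\Gd&:=\max_{\gamma\in\Gamma}\min_{\pi\in\Pi}J(\pi,\gamma),\\
\Stp&:=\min_{\pi\in\Pi}\max_{\gamma\in\Gamma_0}J(\pi,\gamma),&
\Std&:=\max_{\gamma\in\Gamma_0}\min_{\pi\in\Pi}J(\pi,\gamma).
\end{align*}
Here and below the extrema are attained, by continuity and compactness. Since
$\Gamma_0\subseteq\Gamma$ and a max-min never exceeds the corresponding min-max,
\begin{equation}\label{order}
\Std\le\Stp\le\Gp\qquad\text{and}\qquad\Std\le\Gd\le\Gp.
\end{equation}

\subsection{Dynamic equations}

For $s\in\s_t$, $\mu\in\Delta_t(s)$, a kernel $P$ and $w:\s_{t+1}\to\bbr$, put
\[
L_t(s,\mu,P;w):=\sum_{a\in\A_t(s)}\ \sum_{s'\in\s_{t+1}}
\mu(a)P(s'|s,a)\big[c_t(s,a,s')+w(s')\big].
\]
Starting from $V^\pi_{T+1}=V_{T+1}=Q_{T+1}=c_{T+1}$, define (cf.\ \cite{Sh,LS})
\begin{align}
V^\pi_t(s)&:=\max_{P\in\PP_t}L_t(s,\pi_t(s),P;V^\pi_{t+1}),\label{Vpi}\\
V_t(s)&:=\min_{\mu\in\Delta_t(s)}\max_{P\in\PP_t}L_t(s,\mu,P;V_{t+1}),\label{V}\\
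Q_t(s)&:=\max_{P\in\PP_t}\min_{\mu\in\Delta_t(s)}L_t(s,\mu,P;Q_{t+1}).\label{Q}
\end{align}
These are only definitions: we do not assume that they give the value of any
multistage problem. Throughout, $\pi^*$ is any policy such that $\pi^*_t(s)$
attains the minimum in \eqref{V} for all $t$ and $s$. We view functions on
$\s_\tau$ as vectors, so that $\nu^\top V_\tau=\sum_s\nu(s)V_\tau(s)$.

\section{Equivalence of the formulations and strong duality}\label{sec-main}

Parts (i) and (ii) below are \cite[Theorem 3.1]{LS}, and part (iii) is
\cite[Theorem 3.3]{LS}. The starts $(t,\delta_s)$ give the assertion of
\cite{LS} that \eqref{V} and \eqref{Q} are dynamic equations for the static
problems.

\begin{theorem}[Li and Shapiro]\label{main}
The following statements hold for every start $(\tau,\nu)$.
\begin{itemize}
\item[{\rm(i)}] Suppose that for every $\pi\in\Pi$ and every $t$, one kernel
attains the maximum in \eqref{Vpi} at all $s\in\s_t$. Then
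$\Stp=\Gp=\nu^\top V_\tau$.
\item[{\rm(ii)}] Suppose that for every $t$, one kernel $P_t^*$ attains the
maximum in \eqref{Q} at all $s\in\s_t$. Then $\Std=\Gd=\nu^\top Q_\tau$.
\item[{\rm(iii)}] Suppose that for every $t$, one kernel $P_t^*$ belongs to a
saddle point of \eqref{V} at all $s\in\s_t$. Then
$\Std=\Stp=\Gd=\Gp=\nu^\top V_\tau$.
\end{itemize}
\end{theorem}

\begin{proof}
For functions $W_t:\s_t\to\bbr$ with $W_{T+1}=c_{T+1}$, define the residual
\[
r^W_t(s,\mu,P):=L_t(s,\mu,P;W_{t+1})-W_t(s).
\]
Along every trajectory the total cost equals
$W_\tau(s_\tau)+\sum_{t=\tau}^T[c_t(s_t,a_t,s_{t+1})+W_{t+1}(s_{t+1})-W_t(s_t)]$.
Taking expectations, and conditioning the $t$-th bracket on $s_t$, we get
\begin{equation}\label{tele}
J(\pi,\gamma)=\nu^\top W_\tau+\sum_{t=\tau}^{T}
\bbe^{\pi,\gamma}\big[r^W_t\big(s_t,\pi_t(s_t),\gamma_t(s_t)\big)\big].
\end{equation}
By \eqref{V} we have $r^V_t(s,\pi^*_t(s),P)\le0$ for all $P\in\PP_t$. Hence
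\eqref{tele} gives $J(\pi^*,\cdot)\le\nu^\top V_\tau$, and so
$\Gp\le\nu^\top V_\tau$. In view of \eqref{order}, for (i) and (iii) it remains
to show that $\nu^\top V_\tau$ is a lower bound for $\Stp$ and $\Std$,
respectively.

(i) Fix $\pi$. For each $t$, let $\sigma$ be the policy that uses $\pi_t$ at
stage $t$ and $\pi^*$ at the other stages. After stage $t$ the functions $V$
satisfy the recursion that defines $V^\sigma$, so $V^\sigma_{t+1}=V_{t+1}$. The
hypothesis for $\sigma$ thus provides $P_t\in\PP_t$ with
\[
r^V_t(s,\pi_t(s),P_t)=\max_{P\in\PP_t}r^V_t(s,\pi_t(s),P)\ge0
\quad\text{for all }s\in\s_t,
\]
where the inequality holds by \eqref{V}. By \eqref{tele},
$J(\pi,(P_1,\dots,P_T))\ge\nu^\top V_\tau$. Hence $\Stp\ge\nu^\top V_\tau$.

(ii) The hypothesis gives $r^Q_t(s,\mu,P^*_t)\ge0$ for all $s$ and $\mu$, so
$\Std\ge\nu^\top Q_\tau$ by \eqref{tele}. Given $\gamma\in\Gamma$, let
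$\pi_t(s)$ minimize $r^Q_t(s,\cdot,\gamma_t(s))$. These minima are nonpositive
by \eqref{Q}, so $J(\pi,\gamma)\le\nu^\top Q_\tau$. Hence
$\Gd\le\nu^\top Q_\tau$, and \eqref{order} gives the claim.

(iii) By \eqref{saddle} we have $r^V_t(s,\mu,P^*_t)\ge0$ for all $s$ and $\mu$,
so $\Std\ge\nu^\top V_\tau$ by \eqref{tele}.
\end{proof}

The bounds in the proof also identify optimal policies. In (i) and (iii),
$\pi^*$ solves both primal problems. In (ii) and (iii), $(P_1^*,\dots,P_T^*)$
solves both dual problems. In (i) the two primal objectives even agree at every
$\pi$. Indeed, with $W=V^\pi$ the residuals in \eqref{tele} are nonpositive for
every $\gamma$ and vanish for the common maximizers, so both objectives equal
$\nu^\top V^\pi_\tau$.

\begin{remark}\label{compare}
The proof in \cite{LS} relies on the following five facts, each of which is a
backward induction that is carried out, cited or left implicit there.
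\begin{enumerate}
\item $V^\pi$ is nature's optimal value against $\pi$. This is Proposition 2.1
there, which invokes the dynamic programming theorem for MDPs with compact
action sets.
\item $V$ is the value of the primal game (Proposition 2.2).
\item The controller's optimal value against $\gamma$ satisfies dynamic
equations.
\item $Q$ is the value of the dual game.
\item $V=Q$ if the one-step problems have saddle points (Remark 2.2).
\end{enumerate}
Part (i) uses the first two facts, and part (ii) the next two. Part (iii) uses
all five, then part (ii), and finally \eqref{order}. The proof above keeps
\eqref{order} and replaces everything else by \eqref{tele}. Its three parts are
independent of each other. In particular, strong duality takes two sign checks
and involves neither $V^\pi$ nor $Q$.
\hfill$\square$
\end{remark}

\begin{remark}
The proof does not use the fact that nature controls only the kernel. If nature
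selects a pair $(P,c_t)$ from a compact set, it applies unchanged. For compact
sets of costs this gives the cost-robust statements
\cite[Theorems 4.4 and 4.5]{LS}. Also, by conditioning on the whole past rather
than on $s_t$, identity \eqref{tele} extends to history-dependent policies.
Hence the two bounds proving (iii) hold against history-dependent opponents.
\hfill$\square$
\end{remark}

\section{Game formulation and rectangular sets}\label{sec-rect}

\subsection{Dynamic equations and duality of the game}

Given kernels $P^s$, $s\in\s_t$, their \emph{pasting} is the kernel
$P(\cdot|s,a):=P^s(\cdot|s,a)$. Let $\PP'_t$ be the compact set of all pastings
of elements of $\PP_t$. The next statement contains
\cite[Proposition 2.2 and Theorem 3.2]{LS}.

\begin{cor}\label{game}
The game formulation with sets $\PP_t$ is equivalent to the static formulation,
and to the game formulation, with sets $\PP'_t$. Its values are always
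$\Gp=\nu^\top V_\tau$ and $\Gd=\nu^\top Q_\tau$. If for all $t$ and $s$ some
kernel $\gamma^*_t(s)$ belongs to a saddle point of \eqref{V}, then $\Gp=\Gd$,
and $\pi^*$ and $\gamma^*$ are optimal.
\end{cor}

\begin{proof}
A policy $\gamma\in\Gamma$ generates the same process as the static policy
obtained by pasting the kernels $\gamma_t(s)$, and all static policies for the
sets $\PP'_t$ arise in this way. Since $L_t(s,\mu,P;w)$ depends on $P$ only
through $P(\cdot|s,\cdot)$, replacing $\PP_t$ by $\PP'_t$ does not change
\eqref{Vpi}--\eqref{Q}. For the same reason, pasting one-step solutions for the
individual states gives a solution common to all states. Now apply
Theorem~\ref{main} to the sets $\PP'_t$.
\end{proof}

Two sufficient conditions for one-step saddle points are given in \cite{LS}.
Both are covered by the following special case of Fan's minimax theorem
\cite{Fan}, which we include with its standard proof. Fix $t$ and $s$, let
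$n:=|\A_t(s)|$, and define $y(P)\in\bbr^n$ and $K\subset\bbr^n$ by
\[
y_a(P):=L_t(s,\delta_a,P;V_{t+1}),\qquad K:=\{y(P):P\in\PP_t\}.
\]
The objective of \eqref{V} is then $\mu^\top y(P)$.

\begin{lemma}\label{onestep}
If $K-\bbr^n_+$ is convex, then \eqref{V} has a saddle point.
\end{lemma}

\begin{proof}
Let $P^*$ maximize $\min_a y_a(P)$ over $\PP_t$, with optimal value $v$. The
convex sets $K-\bbr^n_+$ and $Z:=\{z:z_a>v\text{ for all }a\}$ are disjoint.
Hence some $\mu^*\ne0$ satisfies $\mu^{*\top}y\le\mu^{*\top}z$ for all $y\in K$
and $z\in Z$. Letting one coordinate of $z$ tend to infinity shows that
$\mu^*\ge0$, so we may assume $\mu^*\in\Delta_t(s)$. Letting $z\to(v,\dots,v)$,
we obtain $\mu^{*\top}y(P)\le v\le\mu^\top y(P^*)$ for all $P\in\PP_t$ and
$\mu\in\Delta_t(s)$.
\end{proof}

Assumption 2.2 of \cite{LS} asks that the marginal
$\{P(\cdot|s,\cdot):P\in\PP_t\}$ be convex, and then $K$ is convex. Assumption
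2.1(a) there says that $K$ has a componentwise greatest element $y(P^*)$. Then
$K-\bbr^n_+$ is a shifted orthant, and $(\delta_a,P^*)$ is a saddle point for
any $a$ minimizing $y_a(P^*)$. Together with Corollary~\ref{game} this gives the
duality results \cite[Theorems 2.1 and 2.2(i)]{LS}.

\subsection{Rectangular ambiguity sets}

\begin{definition}[\cite{Iy,NE,LT,WKR,Goh,GG,LS}]
A set of kernels is \emph{$\mathrm{s}$-rectangular} if it is closed under
pasting, and \emph{$(\mathrm{s,a})$-rectangular} if its rows $P(\cdot|s,a)$ can
all be chosen independently. It is \emph{$\mathrm{r}$-rectangular} if it
consists of the kernels $R(\cdot|s,a)=\sum_{i=1}^m\kappa_i^{s,a}u_i$, where the
numbers $\kappa_i^{s,a}\ge0$ are fixed and the factors $u_i$ range independently
over given sets. It is \emph{$\mathrm{sr}$-rectangular} if it equals
$\beta\PP^{\mathrm s}+(1-\beta)\PP^{\mathrm r}$, where $\beta\in[0,1]$,
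$\PP^{\mathrm s}$ is $\mathrm{s}$-rectangular and $\PP^{\mathrm r}$ is
$\mathrm{r}$-rectangular.
\end{definition}

The last class contains the other three. As in \cite{LS}, when $\beta<1$ we
assume that $c_t$ does not depend on the next state. A summand with zero weight
is omitted.

\begin{cor}
Let every $\PP_t$ be $\mathrm{sr}$-rectangular. Then the hypotheses of
Theorem~{\rm\ref{main}(i)} and {\rm(ii)} hold. The hypothesis of {\rm(iii)}
holds if at each stage $\beta=0$, or $\PP^{\mathrm s}$ has convex marginals, or
$\PP_t$ is $(\mathrm{s,a})$-rectangular.
\end{cor}

\begin{proof}
Fix $t$, a function $w$, and finitely many kernels $P^j=\beta U^j+(1-\beta)R^j$
with $U^j\in\PP^{\mathrm s}$ and $R^j\in\PP^{\mathrm r}$. For each $i$, among
the $i$-th factors of the kernels $R^j$ keep one with the largest $u_i^\top w$.
Since $\kappa_i^{s,a}\ge0$, the resulting kernel $R\in\PP^{\mathrm r}$ satisfies
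\begin{equation}\label{dom}
L_t(s,\mu,R;w)\ge L_t(s,\mu,R^j;w)\quad\text{for all }s,\mu,j.
\end{equation}

First let $j$ range over $\s_t$, and let $U$ be the pasting of the $U^j$. By
\eqref{dom}, the kernel $P:=\beta U+(1-\beta)R\in\PP_t$ satisfies
$L_t(s,\mu,P;w)\ge L_t(s,\mu,P^s;w)$ for all $s$ and $\mu$. Take
$w=V^\pi_{t+1}$, $Q_{t+1}$ or $V_{t+1}$. It follows that if $P^s$ is a maximizer
in \eqref{Vpi} or \eqref{Q}, or belongs to a saddle point of \eqref{V}, at the
state $s$, then the same is true of $P$. So it only remains to show that saddle
points exist in the three listed cases.

In the first two cases fix $s$, two kernels $P^1,P^2\in\PP_t$ and
$\lambda\in[0,1]$, and let $w=V_{t+1}$. If $\beta>0$, choose
$U\in\PP^{\mathrm s}$ that agrees with $\lambda U^1+(1-\lambda)U^2$ at $s$. By
\eqref{dom}, $y(\beta U+(1-\beta)R)\ge\lambda y(P^1)+(1-\lambda)y(P^2)$, so
$K-\bbr^n_+$ is convex. In the third case, maximizing each row separately gives
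a greatest element of $K$. In all cases Lemma~\ref{onestep} applies.
\end{proof}

\section{Necessity of the conditions}\label{sec-nec}

For a single start the hypotheses of Theorem~\ref{main} need not be necessary,
since they also constrain states that are never reached. If all starts are
considered, identity \eqref{tele} gives exact conditions.

\begin{proposition}\label{converse}
{\rm(i)} The equality $\Stp=\Gp$ holds for all starts iff
\begin{equation}\label{avg}
\max_{P\in\PP_t}\ \sum_{s\in\s_t}\nu(s)\,r^V_t(s,\pi_t(s),P)\ge0
\end{equation}
for every $t$, every $\pi\in\Pi$ and every distribution $\nu$ on $\s_t$.

{\rm(ii)} The equality $\Std=\Gd$ holds for all starts iff the hypothesis of
Theorem~{\rm\ref{main}(ii)} holds.

{\rm(iii)} The four values coincide for all starts iff the hypothesis of
Theorem~{\rm\ref{main}(iii)} holds.
\end{proposition}

\begin{proof}
By Corollary~\ref{game}, $\Gp=\nu^\top V_\tau$ and $\Gd=\nu^\top Q_\tau$.

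(i) Assume \eqref{avg}, and fix a start and a policy $\pi$. Choose
$P_\tau,\dots,P_T$ in this order. The distribution of $s_t$ is determined by the
kernels already chosen, so by \eqref{avg} some $P_t$ makes the $t$-th
expectation in \eqref{tele}, with $W=V$, nonnegative. Thus $\Stp\ge\Gp$.
Conversely, suppose that \eqref{avg} fails for some $t,\pi,\nu$. From the start
$(t,\nu)$ use $\pi_t$ and then $\pi^*$. Against every static policy the first
expectation in \eqref{tele} is negative and the others are nonpositive. Hence
$\Stp<\Gp$.

(ii) and (iii). Sufficiency is Theorem~\ref{main}. For necessity let $W=Q$ in
case (ii) and $W=V$ in case (iii). Fix $\tau$ and let $\nu$ be uniform on
$\s_\tau$. By assumption $\Std=\nu^\top W_\tau$, so some $(P_1,\dots,P_T)$
satisfies $J(\cdot,(P_1,\dots,P_T))\ge\nu^\top W_\tau$. Let $\pi_t(s)$ minimize
$r^W_t(s,\cdot,P_t)$. These minima are nonpositive, by \eqref{Q} or \eqref{V}.
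Hence every expectation in \eqref{tele} vanishes, and since $\nu$ has full
support,
\[
\min_{\mu\in\Delta_\tau(s)}r^W_\tau(s,\mu,P_\tau)=0
\quad\text{for all }s\in\s_\tau.
\]
For $W=Q$ this says that $P_\tau$ attains the maximum in \eqref{Q} at every
state. For $W=V$, together with $r^V_\tau(s,\pi^*_\tau(s),\cdot)\le0$, it says
that $(\pi^*_\tau(s),P_\tau)$ is a saddle point of \eqref{V} at every state.
\end{proof}

Condition \eqref{avg} is strictly weaker than the hypothesis of
Theorem~\ref{main}(i).

\begin{example}
Let $T=1$, $\s_1=\{A,B\}$, $\s_2=\{0,1\}$, $c_1\equiv0$ and $c_2(s')=s'$. A safe
action always leads to $0$. A risky action leads to $1$ with probability $p$
from $A$ and with probability $1-p$ from $B$, where nature selects $p\in[0,1]$.
The safe action and any fixed $p$ form a saddle point at both states, so the
four values coincide for all starts. However, against the policy that always
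takes the risky action, the only maximizer in \eqref{Vpi} is $p=1$ at $A$ and
$p=0$ at $B$.
\hfill$\square$
\end{example}

\begin{remark}
For discounted problems, Grand-Cl\'ement, Si and Wang \cite[Theorem 1]{GSW}
characterize, by a simultaneous solvability property, the ambiguity sets for
which dynamic equations evaluate every stationary policy for \emph{every} reward
function. The use of a uniform initial distribution in the proof above follows
their argument. Proposition~\ref{converse} concerns instead the optimal primal
and dual values for one given sequence of costs.
\hfill$\square$
\end{remark}

\section{Conclusions}

The equivalence of the game and static formulations, and their strong duality,
can be proved without first solving the game. After the costs are rewritten as
residuals, each hypothesis of Li and Shapiro supplies kernels with nonnegative
residuals, and the dynamic equations supply actions with nonpositive ones. The
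ordering \eqref{order} then forces the values to agree. Rectangularity and
convexity enter only in the one-step problems, as ways of finding such kernels.

\end{document}
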